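# Reconfigurable Intelligent Surface Design for One-Bit Federated Edge Learning: Constant-Factor Rounding and an ETH-Tight Square-Root Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— In one-bit federated edge learning aided by a reconfigurable intelligent surface (RIS), the known convergence bound depends on the uplink through a single number, the effective number of error-free votes. Existing methods for maximizing it have no global guarantee. We determine how well it can be maximized in randomized polynomial time, for arbitrary known channels on orthogonal sub-bands. All guarantees are in expectation. First, we show that predistorting the solution of the semidefinite relaxation before Gaussian randomization preserves a constant fraction of every nonnegative, nondecreasing, concave utility of every link. The fraction is 0.275 for continuous phases and 0.138 for one-bit phases, whatever the system size. For given sub-bands and powers, this solves the RIS design problem to within a constant factor. For continuous phases, a variant comes within 4.54 bits/s/Hz of the best rate of an RIS-aided multicarrier link with one transmit antenna. With several transmit antennas, the gap depends only on the antenna numbers. Second, we approximate the joint design of sub-bands, powers and phases for $K$ devices within a factor $O(\sqrt K)$. Under the randomized Exponential Time Hypothesis (ETH), the exponent $1/2$ is optimal when the number of receive antennas is part of the input. With one receive antenna, no constant factor is possible unless NP $\subseteq$ BPP.**

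***Index Terms*— Federated edge learning, SignSGD, reconfigurable intelligent surface, semidefinite relaxation, Grothendieck inequality, hardness of approximation.**

## I. Introduction

SignSGD with majority vote lets each device report one bit per model parameter [2], which makes it a natural method for learning over wireless links [3]. Channel errors weaken the vote. Li, Wang, Zhang and Wu [1] quantified this effect for an orthogonal frequency division multiple access (OFDMA) uplink aided by an RIS. Their convergence bound turns the system design into one optimization problem over the sub-band assignment, the powers and the RIS phases.

This problem is difficult for two reasons. One phase vector must serve many links at once, and the value of each link saturates as its bit error rate (BER) approaches zero. A design with a large total received power can therefore produce few reliable votes. The alternating optimization of [1] performs well in simulations, but its distance from the optimum is unknown. We ask how much of the benefit of the RIS an efficient algorithm can be guaranteed to deliver.

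### A. State-of-the-Art

RIS phases for multicarrier and multi-antenna systems are usually chosen by alternating optimization, successive convex approximation or semidefinite relaxation (SDR) [1], [4]–[6]. Global guarantees are known for special objectives. For one positive semidefinite quadratic form, Gaussian randomization attains $2/\pi$ of the SDR value with binary phases [7] and $\pi/4$ with continuous phases [8], [9]. Discrete phases can be optimized exactly for one scalar link [10]. In [11], a given approximation ratio for a power objective is converted into a minimum-rate guarantee.

Maximizing a sum of amplitudes is the problem behind Grothendieck's inequality, and Krivine's rounding approximates it within a constant [12], [13]. This extends to sums of $q$-th powers of amplitudes for $1\le q\le2$ [14]. Such moment bounds allow a link to be very strong rarely and useless otherwise, so they do not control the BER or the rate. Geometric means of quadratic forms can be approximated within a constant on the sphere [15], where there is no per-element constraint.

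The closest mathematical antecedent is the 0-summing form of Grothendieck's theorem in Maurey's work [16]. In essence, it gives the existence of a rounding distribution of the kind we need, with an unspecified constant and no efficient sampler. We know of no earlier polynomial-time constant-factor guarantee for the RIS subproblem of [1], no constant-gap guarantee for the rate problems of [5], [6], and no approximation threshold for the joint problem.

### B. Motivations and Contributions

The authors of [1] set Gaussian randomization aside because of its loss on large surfaces. We show that a modification of it has a loss independent of the surface size, and that a growing loss is unavoidable in the joint design. The contributions are as follows.

- **A universal rounding method.** We turn any correlation matrix into a random configuration under which every link keeps, in expectation, a constant fraction of every nonnegative, nondecreasing, concave utility (Theorem 1). For continuous phases, a variant loses at most a factor 16 in the geometric mean of the received power (Theorem 2). Ordinary Gaussian randomization has no such per-link guarantee (Proposition 1).
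- **Global guarantees for phase design.** For given sub-bands and powers, the objective of [1] is approximated within a constant (Theorem 3). With continuous phases, the best rate of an RIS-aided multicarrier link is attained within a gap independent of the surface size, the number of subcarriers and the signal-to-noise ratio (Theorems 3 and 4).
- **The approximability of the joint design.** If the best design is worth $V^*\ge1$ error-free votes, we find one worth $\Omega(\sqrt{V^*})$ in expectation (Theorem 5). Under randomized ETH, with the number of receive antennas unrestricted, the resulting ratio $O(\sqrt K)$ cannot be improved to $O(K^{1/2-\epsilon})$ (Theorem 6).

Several ingredients come from earlier work. Transforming a Gram matrix entrywise before rounding is Krivine's idea [12], and iterating on the residual of a bounded approximation appears in Blei's proof of Grothendieck's inequality [17]. Our reduction gives each device a subset of clauses, as in [18], and uses a trace bound from the postselection technique [19]. The new steps are the fixed-point predistortion, the comparison in Lemma 2, and the amplification of a constant hardness gap by multi-antenna channels.

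Section II gives the models. Section III analyzes the rounding, and Section IV applies it to the design problems. Section V evaluates the constants, and Section VI concludes.

*Notations:* $\mathbf X\succeq\mathbf Y$ means that $\mathbf X-\mathbf Y$ is positive semidefinite. $\Psi[\mathbf Y]$ and $\chi(\mathbf z)$ apply scalar functions entrywise. We write $t_+=\max\{t,0\}$ and $\ln^+t=(\ln t)_+$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

## II. Learning and Communication Models

### A. RIS-Assisted Communication Model

We use the model of [1]. There are $K$ single-antenna devices, $M$ sub-bands, an RIS with $L$ elements and a base station with $J$ antennas. The channels are static and known. Each reflection coefficient $\phi_l$ lies in an alphabet $\mathcal F$, which is either the unit circle or the set of $2^B$-th roots of unity.

The channel of device $k$ on sub-band $m$ is $\mathbf G_{k,m}\mathrm{diag}\{\boldsymbol\phi\}\mathbf h^r_{k,m}+\mathbf h^d_{k,m}$, and the noise variance is $\sigma^2$. Put $n=L+1$ and
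$$\mathbf H_{k,m}=\sigma^{-1}\left[\mathbf G_{k,m}\mathrm{diag}\{\mathbf h^r_{k,m}\},\ \mathbf h^d_{k,m}\right]\in\mathbb C^{J\times n}.$$
A vector $\mathbf x\in\mathcal F^n$ represents the configuration $\phi_l=x_l/x_n$, and the normalized gain of the link is $\|\mathbf H_{k,m}\mathbf x\|^2$.

Devices are matched to distinct sub-bands $m_k$ and use powers $p_k\ge0$ with $\sum_kp_k=P$. With binary phase shift keying, the reliability of device $k$ is
$$\Xi_k=1-2\,\mathrm{BER}_k=\mathrm{erf}\left(\sqrt{p_k}\,\|\mathbf H_{k,m_k}\mathbf x\|\right).\tag{1}$$
A device without a sub-band has $\Xi_k=0$.

### B. Learning Model and Problem Formulation

Each active device sends the signs of a mini-batch gradient, and the base station broadcasts the coordinatewise majority. Define
$$V=\frac{\left(\sum_k\Xi_k\right)^2}{\|\mathbf p\|_0}.\tag{2}$$
Over error-free links, $V$ is the number of active devices. We call it the *effective number of votes*.

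For a smooth loss that is bounded below, identically distributed data, and unimodal symmetric gradient noise of bounded variance, [1, Theorem 2] bounds the mean $\ell_1$ gradient norm over $N$ rounds by
$$\frac{a_{\rm RIS}}{\sqrt N}\left(C_1+C_2b_{\rm RIS}\right),\qquad b_{\rm RIS}=\frac1{\sqrt V},\qquad a_{\rm RIS}=\frac1{1-\sqrt{1/V-1/K}},$$
whenever $a_{\rm RIS}$ is positive. The constants $C_1,C_2$ do not depend on the uplink. The design problem of [1] is thus equivalent to
$$(\mathcal P)\qquad V^*=\max_{(m_k),\ \mathbf p,\ \mathbf x\in\mathcal F^n}V.$$
Our results concern this optimization problem, and their proofs do not use the convergence bound. The Cauchy–Schwarz inequality and $\mathrm{erf}(t)\le2t/\sqrt\pi$ give
$$V\le\sum_k\Xi_k^2\le\sum_k\min\left\{1,\frac4\pi p_k\|\mathbf H_{k,m_k}\mathbf x\|^2\right\}\le\min\{K,M\}.\tag{3}$$

## III. Rounding Analysis

### A. Assumptions and Preliminaries

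Let $\mathcal E$ be the set of $n\times n$ positive semidefinite matrices with unit diagonal. The SDR replaces $\mathbf x\mathbf x^H$ by $\mathbf X\in\mathcal E$, and the gain $\|\mathbf H\mathbf x\|^2$ by
$$g_{\mathbf H}(\mathbf X)=\mathrm{tr}(\mathbf H\mathbf X\mathbf H^H).$$
Gaussian variables are circularly symmetric, except when $B=1$. In that case they and the matrices in $\mathcal E$ are real, and each row of $\mathbf H$ is replaced by its real and imaginary parts.

Let $z$ be standard Gaussian. Let $\chi$ be a bounded function with $\kappa=\mathbb E[\chi(z)\bar z]>0$. Write its Bussgang decomposition as
$$\chi(z)=\kappa z+\delta\,\zeta(z),\qquad\delta>0,\qquad\mathbb E|\zeta(z)|^2=1.$$
Suppose that $z,z'$ are jointly Gaussian and standard, with $\mathbb E[z\bar z']=\rho$. Then $\mathbb E[\zeta(z)\bar z']=0$, because $z'-\bar\rho z$ is independent of $z$.

The orthonormal complex Hermite polynomials $h_{pq}$ form a basis of $L^2$ [20]. They satisfy $\mathbb E[h_{pq}(z)\overline{h_{pq}(z')}]=\rho^p\bar\rho^q$, and the cross terms vanish. Hence
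$$\Psi(\rho):=\mathbb E\left[\zeta(z)\overline{\zeta(z')}\right]=\sum_{p,q\ge0}\psi_{pq}\rho^p\bar\rho^q,\qquad\psi_{pq}\ge0,\qquad\sum_{p,q}\psi_{pq}=1.\tag{4}$$
Ordinary Hermite polynomials give the same conclusion in the real case. For $\chi(z)=z/|z|$, it is known [21] that $\kappa^2=\pi/4$ and
$$\Psi(\rho)=\frac{\pi\rho}{4-\pi}\left({}_2F_1\left(\tfrac12,\tfrac12;2;|\rho|^2\right)-1\right).\tag{5}$$

If $\mathbf z$ has covariance $\mathbf Y\in\mathcal E$, then $\chi(\mathbf z)$ is the sum of $\kappa\mathbf z$ and an uncorrelated distortion with covariance $\delta^2\Psi[\mathbf Y]$. On some links the distortion can dominate the Gaussian part and cancel it most of the time. We prevent this by choosing a $\mathbf Y$ that dominates a multiple of its own distortion covariance.

> **Algorithm 1** Predistorted Gaussian Randomization
>
> **Input:** $\mathbf X\in\mathcal E$, a function $\chi$, and $\lambda\in(0,1)$. Set $\varepsilon=10^{-4}$.
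>
> 1. Put $\tilde{\mathbf X}=(1-\varepsilon)\mathbf X+\varepsilon\mathbf I$ and $\mathbf Y=\mathbf I$.
> 2. Apply $\mathbf Y\leftarrow(1-\lambda)\tilde{\mathbf X}+\lambda\Psi[\mathbf Y]$ as long as this update would change some entry by more than $(1-\lambda)\varepsilon/n$.
> 3. Draw a centered Gaussian vector $\mathbf z$ with covariance $\mathbf Y$, and return $\mathbf x=\chi(\mathbf z)$.

*Lemma 1:* Step 2 stops after at most $n/((1-\lambda)\varepsilon)$ updates, with $\mathbf Y\in\mathcal E$ and
$$\mathbf Y\succeq(1-\lambda)(1-\varepsilon)\mathbf X+\lambda\Psi[\mathbf Y].\tag{6}$$

*Proof:* See Appendix A.

### B. Per-Link Performance Analysis

Put
$$\alpha=(1-\lambda)\kappa^2,\qquad\beta=(1-\lambda)\left(\kappa^2+\delta^2/\lambda\right).\tag{7}$$
The next lemma says that every link is at least as strong as a Gaussian fading link, up to a deficit of bounded mean.

*Lemma 2:* Let $\mathbf x$ be the output of Algorithm 1. For every row vector $\mathbf a$ with $(1-\varepsilon)\mathbf a\mathbf X\mathbf a^H=1$, there is a standard Gaussian variable $G$ such that
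$$\mathbb E\left(\beta|G|^2-|\mathbf a\mathbf x|^2\right)_+\le\beta-\alpha.\tag{8}$$

*Proof:* See Appendix B.

*Theorem 1 (Rounding for all concave utilities):* Let $\chi(z)$ be the point of $\mathcal F$ nearest to $z$. Take $\lambda=2/3$ for $B\le2$, and $\lambda=1/2$ otherwise. For every $\mathbf X\in\mathcal E$, the output $\mathbf x\in\mathcal F^n$ of Algorithm 1 satisfies
$$\mathbb E\,u\left(\|\mathbf H\mathbf x\|^2\right)\ge c_{\mathcal F}\,u\left(g_{\mathbf H}(\mathbf X)\right)\tag{9}$$
for every matrix $\mathbf H$ with $n$ columns and every nondecreasing concave $u:[0,\infty)\to[0,\infty)$. Here $c_{\mathcal F}=0.275$ for continuous phases, and $c_{\mathcal F}=0.138$, $0.181$ and $0.245$ for $B=1$, $B=2$ and $B\ge3$, respectively.

*Proof:* See Appendix B.

At high signal-to-noise ratio, an additive guarantee on the rate is stronger than a multiplicative one. It requires control of deep fades.

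*Theorem 2 (Rounding with a bounded loss in decibels):* Let $\mathcal F$ be the unit circle. Given $\mathbf X\in\mathcal E$, one can sample $\mathbf x\in\mathcal F^n$ in polynomial time so that, for every $\mathbf H$,
$$\mathbb E\ln\|\mathbf H\mathbf x\|^2\ge\ln\left(g_{\mathbf H}(\mathbf X)/16\right).\tag{10}$$

*Proof:* See Appendix C.

The predistortion cannot be omitted.

*Proposition 1:* Let $\chi(z)=z/|z|$. For every $\eta>0$, there are $n$, $\mathbf X\in\mathcal E$ and a row $\mathbf a$ with $\mathbf a\mathbf X\mathbf a^H\ge1$ such that $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf X)$ satisfies $\mathbb E\min\{1,|\mathbf a\chi(\mathbf z)|^2\}\le\eta$.

*Proof:* See Appendix D.

*Remark 1:* The samplers in Theorems 1 and 2 use only $\mathbf X$. Their guarantees therefore hold for any number of links at once, each with its own channel and utility.

## IV. Optimization for Communication-Learning Co-Design

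### A. Optimizing the Phases Given Sub-Bands and Powers

*Theorem 3 (Phase design):* Let $\mathbf H_1,\dots,\mathbf H_K$ be arbitrary channels. Each of the following can be achieved in expectation in randomized polynomial time.

1. For nonnegative, nondecreasing, concave $u_k$, a fraction $c_{\mathcal F}$ of $\max_{\mathbf x\in\mathcal F^n}\sum_ku_k(\|\mathbf H_k\mathbf x\|^2)$. In particular, for given sub-bands and powers, a fraction $c_{\mathcal F}$ of the largest value of $\sqrt V=1/b_{\rm RIS}$.
2. For continuous phases, the maximum over $\mathbf x$ of $\frac1K\sum_k\log_2(1+p_k\|\mathbf H_k\mathbf x\|^2)$, less 4 bits. If the maximum is also taken over powers with a given sum, the gap is at most 4.54 bits.

*Proof:* Maximize the concave function $\sum_ku_k(g_{\mathbf H_k}(\mathbf X))$ over $\mathcal E$. Its maximum is at least the true optimum. Round the solution by Theorem 1 and sum (9) over $k$. The function $t\mapsto\mathrm{erf}\sqrt{p_kt}$ is an admissible utility, which proves part 1.

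For part 2, solve the relaxation with $u_k(t)=\log_2(1+p_kt)$ and round by Theorem 2. The function $y\mapsto\log_2(1+p_ke^y)$ is convex and nondecreasing. Jensen's inequality and (10) give
$$\mathbb E\,u_k(\|\mathbf H_k\mathbf x\|^2)\ge u_k\left(g_{\mathbf H_k}(\mathbf X)/16\right)\ge u_k\left(g_{\mathbf H_k}(\mathbf X)\right)-4.$$
When the powers are free, use the equal power $\bar p$. We have $\ln(1+p_kt)\le\ln(1+\bar pt)+\ln^+(p_k/\bar p)$ and $\ln^+y\le y/e$. Equal power thus loses at most $1/e$ nats, or $0.531$ bits, on average. ■

*Remark 2:* Part 1 approximates $\sum_k(1-2\,\mathrm{BER}_k)$, which is the quantity in the convergence bound. It does not give a multiplicative approximation of $\sum_k\mathrm{BER}_k$. Part 2 covers the rate problem of [5] with known channels, on taking the links to be the subcarriers.

### B. Extension to Multi-Antenna Transmitters

Let $\mathbf H_m(\mathbf x)\in\mathbb C^{J\times J'}$, $m=1,\dots,M$, be linear in $\mathbf x$. As in [6], the capacity with a fixed reflection pattern is
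$$C=\max_{\mathbf x\in\mathcal F^n,\ \mathbf Q_m\succeq0,\ \sum_m\mathrm{tr}\,\mathbf Q_m\le P}\ \frac1M\sum_m\log_2\det\left(\mathbf I+\mathbf H_m(\mathbf x)\mathbf Q_m\mathbf H_m(\mathbf x)^H\right).$$

*Theorem 4 (Constant-gap capacity):* Let $\mathcal F$ be the unit circle and $r=\min\{J,J'\}$. A randomized algorithm, running in time polynomial in all dimensions, attains an expected rate of at least
$$C-r\log_2\left(128\,r^2JJ'^2\right).$$

*Proof:* See Appendix E.

### C. Optimizing Sub-Bands, Powers and Phases Jointly

> **Algorithm 2** Joint Design for Problem $(\mathcal P)$
>
> 1. For each $(k,m)$, compute $\Gamma_{k,m}=\max_{\mathbf X\in\mathcal E}g_{\mathbf H_{k,m}}(\mathbf X)$ and a maximizer $\mathbf X_{k,m}$.
> 2. For each $\ell\le\min\{K,M\}$, find a matching of size $\ell$ whose smallest $\Gamma_{k,m}$ is as large as possible. Call this value $\Gamma_{(\ell)}$.
> 3. Select the $\ell$ that maximizes $W_\ell=\sqrt\ell\,\mathrm{erf}\left(\sqrt{P\Gamma_{(\ell)}}/\ell\right)$. Use its matching, with power $P/\ell$ for each matched device.
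> 4. Round the average of the $\ell$ matched matrices $\mathbf X_{k,m}$ by Theorem 1.

*Theorem 5 (Square-root law, achievability):* For every instance of $(\mathcal P)$, Algorithm 2 achieves
$$\mathbb EV\ge\frac{c_{\mathcal F}^2}4\min\left\{V^*,\sqrt{V^*}\right\}\ge\frac{c_{\mathcal F}^2}{4\sqrt K}V^*.\tag{11}$$

*Proof:* The average in Step 4 gives each matched link a relaxed gain of at least $\Gamma_{(\ell)}/\ell$. Theorem 1 then gives $\mathbb E\sqrt V\ge c_{\mathcal F}\max_\ell W_\ell$.

Fewer than $\ell$ pairs of an optimal design have $\Gamma_{k,m}>\Gamma_{(\ell)}$. By (3), every $\ell$ therefore satisfies
$$V^*\le\ell-1+\tfrac4\pi P\Gamma_{(\ell)}.$$
If $V^*\ge1$, take $\ell=\lfloor\sqrt{V^*}\rfloor\ge\sqrt{V^*}/2$. Then $V^*-\ell+1\ge\ell^2-\ell+1\ge3\ell^2/4$, so
$$W_\ell\ge\sqrt\ell\,\mathrm{erf}\sqrt{3\pi/16}>0.51\,(V^*)^{1/4}.$$
If $V^*<1$, then $W_1\ge\mathrm{erf}\sqrt{\pi V^*/4}\ge0.78\sqrt{V^*}$. The claim follows from $\mathbb EV\ge(\mathbb E\sqrt V)^2$ and $V^*\le K$. ■

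Say that an algorithm has *ratio* $R$ if it runs in randomized polynomial time and returns a feasible design with $\mathbb EV\ge V^*/R$ on every instance. Randomized ETH is the conjecture that no bounded-error algorithm decides 3-CNF formulas of size $s$ in time $2^{o(s)}$; see [22].

*Theorem 6 (Square-root law, converse):* Fix any of the alphabets $\mathcal F$.

1. Assume randomized ETH, and let $J$ be part of the input. For no $\epsilon>0$ does $(\mathcal P)$ have an algorithm with ratio $O(K^{1/2-\epsilon})$.
2. Assume NP $\not\subseteq$ BPP. Even for $J=1$, $(\mathcal P)$ has no algorithm with a constant ratio.

*Proof:* See Appendix F.

*Remark 3:* In terms of $b_{\rm RIS}$, the exponent in Theorem 5 and part 1 is $1/4$. With the phases and powers fixed, the best assignment is a maximum-weight matching. With the assignment and powers fixed, Theorem 3 applies. The loss in Theorem 6 comes from the coupling of these blocks. The instances in part 1 are worst-case constructions with $M\gg L=J\gg K$, and they imply nothing about typical fading.

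### D. Implementation and Complexity

We count Gaussian sampling and evaluations of $\Psi$ and of the utilities as elementary operations. The convex programs need only a fixed small tolerance, which the stated constants absorb.

Algorithm 1 adds $O(n)$ entrywise updates, and hence $O(n^3)$ operations, to ordinary Gaussian randomization. Its matrix $\mathbf Y$ can be reused for any number of draws. Theorem 2 uses $O(\log n)$ draws. Algorithm 2 solves $KM$ semidefinite programs and at most $K$ bottleneck matching problems.

No draw exceeds the optimum. By Markov's inequality, the best of polynomially many draws therefore meets each guarantee with high probability, up to any fixed tolerance. The result can then initialize a local method such as that of [1]. Keeping the better of the two designs preserves the guarantee.

## V. Numerical Constants and Analysis

We report no simulations. Table I evaluates the expression
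$$c=\alpha-\mathbb E(\beta|G|^2-1)_+\tag{12}$$
derived in Appendix B.

For nearest-point rounding, $\delta^2=1-\kappa^2$. For $B\ge2$, $\kappa=2^{B-1}\sin(\pi/2^B)/\sqrt\pi$. For complex $G$, the expectation in (12) equals $\beta e^{-1/\beta}$. For real $G$, it equals
$$\sqrt{2\beta/\pi}\,e^{-1/(2\beta)}-(1-\beta)\,\mathrm{erfc}\left(1/\sqrt{2\beta}\right).$$

**Table I. Rounding constants**

| Phases | $\kappa^2$ | $\lambda$ | $\alpha$ | $\beta$ | $c$ |
|---|---|---|---|---|---|
| $B=1$ | $2/\pi$ | $2/3$ | 0.21221 | 0.39390 | 0.1388 |
| $B=2$ | $2/\pi$ | $2/3$ | 0.21221 | 0.39390 | 0.1811 |
| $B=3$ | 0.74585 | $1/2$ | 0.37292 | 0.62708 | 0.2456 |
| Continuous | $\pi/4$ | $1/2$ | 0.39270 | 0.60730 | 0.2757 |

For $\lambda=1/2$, we have $\alpha=\kappa^2/2$ and $\beta=1-\kappa^2/2$. Thus $c$ increases with $\kappa$, and the third row is a lower bound for all $B\ge3$.

Some loss is unavoidable. Take $\mathbf X=\mathbf I$ and let $\mathbf a$ be uniform on the complex unit sphere. For every $\mathbf x\in\mathcal F^n$, the variable $|\mathbf a\mathbf x|^2$ has the same law, which tends to the standard exponential law as $n$ grows. Hence no rounding satisfies (9) for all $n$ with a constant above $1-1/e\approx0.632$.

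## VI. Conclusion

For known channels and given sub-bands and powers, the RIS in one-bit federated edge learning can be configured within a constant factor of the global optimum in polynomial time. With continuous phases, the same method gives constant-gap rate guarantees for multicarrier links. The joint design has approximation ratio $O(\sqrt K)$, and this exponent is optimal under randomized ETH when the number of receive antennas is unrestricted. The best rounding constants remain open, as does the exponent of the joint problem for a fixed number of receive antennas.

## Appendix A: Proof of Lemma 1

If $\mathbf Y\in\mathcal E$, then $\Psi[\mathbf Y]$ is the covariance of $\zeta(\mathbf z)$ and lies in $\mathcal E$. So all iterates lie in $\mathcal E$.

After $j$ updates, each off-diagonal entry equals $f_j(\rho)$, where $\rho$ is the corresponding entry of $\tilde{\mathbf X}$ and
$$f_0=0,\qquad f_{j+1}(\rho)=(1-\lambda)\rho+\lambda\Psi(f_j(\rho)).$$
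By (4) and induction, $f_j$ is a power series in $\rho,\bar\rho$ with nonnegative coefficients and $f_j(1)\le1$. Each coefficient is nondecreasing in $j$. Therefore
$$|f_{j+1}(\rho)-f_j(\rho)|\le f_{j+1}(1)-f_j(1)\qquad(|\rho|\le1).$$
The right-hand sides sum to at most 1, which bounds the number of updates.

At termination, let $\mathbf Y'$ be the next iterate. Then $\|\mathbf Y'-\mathbf Y\|\le(1-\lambda)\varepsilon$. Thus $\mathbf Y\succeq\mathbf Y'-(1-\lambda)\varepsilon\mathbf I$, which is (6). ■

## Appendix B: Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Write $\mathbf a\mathbf x=\mu G+W$, where
$$\mu G=\kappa\mathbf a\mathbf z,\qquad\mu=\kappa\sqrt{\mathbf a\mathbf Y\mathbf a^H},\qquad W=\delta\mathbf a\zeta(\mathbf z).$$
Then $\mathbb E[W\bar G]=0$, and $\nu^2:=\mathbb E|W|^2=\delta^2\mathbf a\Psi[\mathbf Y]\mathbf a^H$. Put $\theta=\lambda\kappa^2/\delta^2$. By (6) and (7),
$$\mu^2\ge\alpha+\theta\nu^2,\qquad\alpha/\theta=\beta-\alpha.\tag{13}$$

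For an event $T$, put $w=\mathbb E[|G|^2\mathbf 1_T]$ and $y^2=\mathbb E[|\mathbf a\mathbf x|^2\mathbf 1_T]$. Orthogonality gives
$$\mu w=\mathbb E[\mathbf a\mathbf x\,\bar G\mathbf 1_T]-\mathbb E[W\bar G(\mathbf 1_T-w)].$$
Also $\mathbb E[|G|^2(\mathbf 1_T-w)^2]=w(1-w)$. By Cauchy–Schwarz, $\mu w\le y\sqrt w+\nu\sqrt{w(1-w)}$. A second application yields
$$\mu^2w\le\left(y+\nu\sqrt{1-w}\right)^2\le(\alpha+\theta\nu^2)\left(\frac{y^2}\alpha+\frac{1-w}\theta\right).$$
By (13), $\alpha w\le y^2+(1-w)(\beta-\alpha)$. Equivalently, $\beta w-y^2\le\beta-\alpha$. Taking $T=\{\beta|G|^2>|\mathbf a\mathbf x|^2\}$ proves (8). ■

*Theorem 1.* For $\mathbf a$ as in Lemma 2,
$$\min\{1,|\mathbf a\mathbf x|^2\}\ge\min\{1,\beta|G|^2\}-\left(\beta|G|^2-|\mathbf a\mathbf x|^2\right)_+.$$
The first term on the right has mean $\beta-\mathbb E(\beta|G|^2-1)_+$. By (8), the left side has mean at least the number $c$ in (12). After rescaling, every row with $\mathbf a\mathbf X\mathbf a^H>0$ satisfies
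$$\mathbb E\min\left\{1,\frac{|\mathbf a\mathbf x|^2}{\mathbf a\mathbf X\mathbf a^H}\right\}\ge(1-\varepsilon)c>c_{\mathcal F},$$
where the last inequality is from Table I.

Let $g=g_{\mathbf H}(\mathbf X)$. The claim is trivial for $g=0$. Otherwise, let $\mathbf a_j$ be the rows of $\mathbf H$ and put $\pi_j=\mathbf a_j\mathbf X\mathbf a_j^H/g$. These weights sum to 1, and
$$\frac{\|\mathbf H\mathbf x\|^2}g\ge\sum_{j:\,\pi_j>0}\pi_j\frac{|\mathbf a_j\mathbf x|^2}{\mathbf a_j\mathbf X\mathbf a_j^H}.\tag{14}$$
Concavity gives $\mathbb E\min\{1,\|\mathbf H\mathbf x\|^2/g\}\ge c_{\mathcal F}$. Every admissible $u$ satisfies $u(t)\ge u(g)\min\{1,t/g\}$, and (9) follows. ■

## Appendix C: Proof of Theorem 2

By (14) and the concavity of the logarithm, it suffices to treat one row $\mathbf a$, normalized as in Lemma 2. The sampler below does not depend on $\mathbf a$.

*Step 1: One draw with a soft limiter.* Run Algorithm 1 with $\chi(z)=z/\max\{2,|z|\}$ and $\lambda=0.15$. Its output $\mathbf y$ has entries in the closed unit disc. Direct integration gives
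$$2\kappa=1-e^{-4}+\sqrt\pi\,\mathrm{erfc}(2),\qquad4(\kappa^2+\delta^2)=1-e^{-4}.$$
Thus $\kappa^2=0.2450128\ldots$ and $\delta^2=0.0004082\ldots$, so $\beta>0.2105$ and $(\beta-\alpha)/\beta<0.011$. For $\xi=|\mathbf a\mathbf y|^2/\beta$, Lemma 2 gives
$$\mathbb E(|G|^2-\xi)_+<0.011.$$

Put $t_0=0.005$ and $t_1=0.165$. Let $f(t)$ equal $\ln^+(t/t_0)$, except on $[t_0,t_1]$, where it is replaced by its chord of slope $\Lambda=\ln(33)/0.16$. Then $f(t)\le\ln^+(t/t_0)$, and $f$ is nondecreasing and $\Lambda$-Lipschitz. Hence
$$\begin{aligned}\mathbb E\ln^+(\xi/t_0)&\ge\mathbb Ef(|G|^2)-0.011\Lambda\\&=\Lambda\left(\int_{t_0}^{t_1}(t-t_0)e^{-t}dt-0.011\right)+e^{-t_1}\ln33+\int_{t_1}^\infty\frac{e^{-t}}tdt.\end{aligned}$$
The first integral exceeds $0.0114$. The last two terms exceed $2.964$ and $1.383$. With $R=8.75$, we have $2\ln R<4.339$, and therefore
$$\mathbb E\ln^+(\xi/t_0)\ge2\ln R+0.008.\tag{15}$$

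*Step 2: Removing deep fades.* For $\omega$ uniform on the unit circle, Jensen's formula gives $\mathbb E\ln|A+\omega A'|=\ln\max\{|A|,|A'|\}$.

Let $\mathbf v_0$ have independent uniform phases. Define
$$\mathbf v_{j+1}=\left((R-1)\mathbf y_j+\omega_j\mathbf v_j\right)/R,$$
with independent draws $\mathbf y_j$ from Step 1 and independent uniform phases $\omega_j$. All entries remain in the unit disc.

Put $d_j=\exp\mathbb E\ln|\mathbf a\mathbf v_j|^2$ and $d_*=(R-1)^2\beta t_0$, so that $0.0632<d_*<1$. Jensen's formula and $\mathbf a\mathbf X\mathbf a^H\le\|\mathbf a\|_1^2$ give $d_0\ge\max_l|a_l|^2\ge n^{-2}$.

Average first over $\omega_j$, and then over $\mathbf v_j$ using the convexity of the maximum. Together with (15), this gives
$$\ln d_{j+1}\ge\mathbb E\ln\max\{d_*\xi/t_0,\ d_j\}-2\ln R\ge\ln\min\{d_j,d_*\}+0.008.$$
Hence $d_j\ge d_*$ for $j=\lceil250\ln n\rceil$. Let $\mathbf v$ be this iterate.

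*Step 3: Moving to the unit circle.* Draw one more uniform phase $\omega$. Put $x_l=v_l$ if $|v_l|=1$, and otherwise put
$$x_l=\frac{v_l+\omega}{1+\bar v_l\omega}.\tag{16}$$
Then $|x_l|=1$. As a function of $\omega$, the vector $\mathbf x$ is holomorphic near the closed disc and equals $\mathbf v$ at zero. Subharmonicity gives $\mathbb E_\omega\ln|\mathbf a\mathbf x|\ge\ln|\mathbf a\mathbf v|$. Since $(1-\varepsilon)d_*>1/16$, (10) follows. ■

## Appendix D: Proof of Proposition 1

By (5), $\chi=\sum_{k\ge0}c_kh_{k+1,k}$ with every $c_k\ne0$. For independent standard Gaussians $G,G'$ and $0<\rho<1$, put
$$\chi_\rho(G)=\mathbb E_{G'}\,\chi\left(\rho G+\sqrt{1-\rho^2}\,G'\right)=\sum_kc_k\rho^{2k+1}h_{k+1,k}(G).$$
By uniqueness of power series, a function orthogonal to every $\chi_\rho$ is orthogonal to every $h_{k+1,k}$. The closed span of the $\chi_\rho$ therefore consists of all $f\in L^2$ with $f(\omega G)=\omega f(G)$ for $|\omega|=1$. It contains
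$$f=\frac{G\,\mathbf 1_{\{|G|>T\}}}{\mathbb E[|G|^2\mathbf 1_{\{|G|>T\}}]}.$$

Each $\chi_\rho$ is an $L^2$ limit of averages over finitely many independent copies of $G'$. So, for any $\eta'\in(0,0.1)$, there are a row $\mathbf a$ and a vector $\mathbf z$, jointly Gaussian with $G$ and with covariance $\mathbf X\in\mathcal E$, such that $\mathbb E|\mathbf a\chi(\mathbf z)-f|^2\le\eta'^2$. Then
$$\kappa\sqrt{\mathbf a\mathbf X\mathbf a^H}\ge\left|\mathbb E[\mathbf a\chi(\mathbf z)\bar G]\right|\ge1-\eta'>\kappa.$$
On the other hand, $\mathbb E\min\{1,|\mathbf a\chi(\mathbf z)|^2\}\le e^{-T^2}+\eta'^2$. Take $T$ large and $\eta'$ small. ■

## Appendix E: Proof of Theorem 4

*White inputs.* We have $\mathbf Q_m\preceq(\mathrm{tr}\,\mathbf Q_m)\mathbf I$, and each channel has at most $r$ nonzero singular values. As in Theorem 3, the choice $\mathbf Q_m=P\mathbf I/(MJ')$ therefore loses at most $r\log_2(2J')$ bits. Absorb this power into the channels. Put $\Delta_m(\mathbf x)=\det(\mathbf I+\mathbf H_m(\mathbf x)\mathbf H_m(\mathbf x)^H)$, and let $\mathbf x^*\in\mathcal F^n$ maximize $\sum_m\ln\Delta_m$.

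*Relaxation.* Let $D=JJ'$ and write $\mathrm{vec}\,\mathbf H_m(\mathbf x)=\mathbf A_m\mathbf x$. Find $\mathbf X\in\mathcal E$ that maximizes the concave function
$$\frac1M\sum_m\ln\det(\mathbf I+\mathbf A_m\mathbf X\mathbf A_m^H)$$
to within $1/3$. Put $\mathbf S_m=\mathbf I+\mathbf A_m\mathbf X\mathbf A_m^H$, $\mathbf h_m=\mathbf A_m\mathbf x^*$ and $\tau_m=\mathbf h_m^H\mathbf S_m^{-1}\mathbf h_m$.

The feasible matrix $\mathbf X'=(D\mathbf X+\mathbf x^*\mathbf x^{*H})/(D+1)$ satisfies
$$\mathbf I+\mathbf A_m\mathbf X'\mathbf A_m^H\succeq\frac D{D+1}\left(\mathbf S_m+\mathbf h_m\mathbf h_m^H/D\right).$$
Near-optimality of $\mathbf X$ gives $\frac1M\sum_m\ln(1+\tau_m/D)\le4/3<\ln4$. Hence
$$\frac1M\sum_m\ln(1+\tau_m)\le\ln(4D).\tag{17}$$

The minimum-norm solution of $\mathbf h_m=\mathbf A_m\mathbf X^{1/2}\mathbf u+\mathbf e$ has $\|\mathbf u\|^2+\|\mathbf e\|^2=\tau_m$. Put $\mathbf v_m=\mathbf X^{1/2}\mathbf u/\|\mathbf u\|$, or $\mathbf v_m=\mathbf 0$ if $\mathbf u=\mathbf 0$. Then $\mathbf v_m\mathbf v_m^H\preceq\mathbf X$.

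Let $s_i$ be the singular values of $\mathbf H_m(\mathbf v_m)$. By Weyl's inequality, those of $\mathbf H_m(\mathbf x^*)$ are at most $\|\mathbf u\|s_i+\|\mathbf e\|\le\sqrt{\tau_m(1+s_i^2)}$. Thus
$$\Delta_m(\mathbf x^*)\le(1+\tau_m)^r\Delta_m(\mathbf v_m).\tag{18}$$

*Rounding.* Draw $\mathbf x_1,\dots,\mathbf x_r$ independently by Theorem 2. Form $\mathbf y=r^{-1}\sum_j\omega_j\mathbf x_j$ with independent uniform phases, and map $\mathbf y$ to $\mathbf x\in\mathcal F^n$ by (16).

Let $f$ be a $d\times d$ minor of $\mathbf H_m(\cdot)$. It is a homogeneous polynomial of degree $d\le r$. Let $\tilde f$ be its symmetric $d$-linear form. The coefficient of $\omega_1\cdots\omega_d$ in $f(\mathbf y)$ is $d!\,r^{-d}\tilde f(\mathbf x_1,\dots,\mathbf x_d)$.

A univariate polynomial $p$ of degree at most $k$ satisfies [23]
$$\mathbb E\ln|p(\omega)|\ge\ln|p(0)|,\qquad\mathbb E\ln|p(\omega)|\ge\ln\left(|p'(0)|/k\right).$$
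Apply the first inequality to $\omega_{d+1},\dots,\omega_r$. Apply the second successively to $\omega_1,\dots,\omega_d$, with degrees $d,d-1,\dots,1$. Together with subharmonicity for (16), this gives
$$\mathbb E\ln|f(\mathbf x)|^2\ge\mathbb E\ln\frac{|\tilde f(\mathbf x_1,\dots,\mathbf x_d)|^2}{r^{2d}}\ge\ln\frac{|f(\mathbf v_m)|^2}{(16r^2)^d}.$$
The last step replaces one argument at a time by $\mathbf v_m$, using (10) and $\mathbf v_m\mathbf v_m^H\preceq\mathbf X$.

By the Cauchy–Binet formula, $\Delta_m$ is the sum of $|f|^2$ over all square minors, including the empty minor 1. Convexity of log-sum-exp now yields
$$\mathbb E\ln\Delta_m(\mathbf x)\ge\ln\Delta_m(\mathbf v_m)-r\ln(16r^2).$$
With (17) and (18), the total loss is at most $r\log_2(2J'\cdot4D\cdot16r^2)$ bits. ■

## Appendix F: Proof of Theorem 6

Since $V\le V^*$, an algorithm with ratio $R$ returns $V\ge V^*/(2R)$ with probability at least $1/(2R)$. After $O(R)$ repetitions, it distinguishes families of instances whose optima are separated by a factor greater than $2R$.

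Both reductions take $\sigma=1$, $P=K$ and $\mathbf h^d_{k,m}=\mathbf 0$. Every sub-band has one *owner*. We set $\mathbf h^r_{k,m}=\mathbf 1$ for the owner and $\mathbf h^r_{k,m}=\mathbf 0$ for all other devices. The matrix $\mathbf G_{k,m}=\mathbf G_m$ depends only on the sub-band.

### A. Proof of Part 1

We use the quasilinear PCP theorem [24], followed by the standard linear-size reduction to five occurrences [25]. They give constants $c_0$ and $\eta\in(0,1)$, and a polynomial-time map from 3-CNF formulas of size $s$ to formulas with these properties:

- There are $N$ clauses and $n_v=3N/5$ variables, where $s\le N=O(s\log^{c_0}s)$.
- Each clause has three distinct variables, and each variable occurs in five clauses.
- Satisfiable inputs give satisfiable formulas. For unsatisfiable inputs, every assignment violates at least $\eta N$ clauses.

Fix an integer $t\ge1+1/\epsilon$, and take a prime $q=\Theta(\log^{c_0+1}s)$. Throughout, $s$ is large. Adding groups of five identical clauses on three fresh variables, and halving $\eta$, we may assume that $q^t$ divides $N$.

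*Step 1: Devices and options.* Label the clauses by the points of $\mathbb F_q^t$, using each point equally often. The devices are the hyperplanes through the origin, so $q^{t-1}\le K\le q^t$. Let $C_k$ be the set of clauses labeled by points of hyperplane $k$. Then $|C_k|=N/q$, and $|C_k\cap C_{k'}|=N/q^2$ for $k\ne k'$.

An *option* of device $k$ chooses one of the seven satisfying assignments of each clause $c\in C_k$. Write this assignment as a vector $\mathbf u_c\in\{0,\pm1\}^{n_v}$ supported on the variables of $c$. Represent the option by
$$\mathbf v=\frac1{5\sqrt{n_v}}\sum_{c\in C_k}\mathbf u_c,\qquad\|\mathbf v\|\le1.$$
If $\mathbf w\in\{\pm1\}^{n_v}$ satisfies the formula, every device has an option with $\mathbf v^T\mathbf w/\sqrt{n_v}=1/q$.

*Lemma 3:* Put $\eta_1=\eta/40$. There is an integer $r_0=O(q)$ with the following property. If the formula is unsatisfiable and $\boldsymbol\psi\in\mathbb C^{n_v}$ is a unit vector, then fewer than $r_0$ devices have an option with $|\mathbf v^T\boldsymbol\psi|>(1-\eta_1)/q$.

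*Proof:* First let $\boldsymbol\psi$ be real with $\|\boldsymbol\psi\|\le1$. Put $f(c)=\max_{\mathbf u_c}\mathbf u_c^T\boldsymbol\psi/(5\sqrt{n_v})$. Then $\sum_cf(c)^2\le15/(25n_v)=1/N$.

Consider the maximizing vectors $\mathbf u_c$, and take a truth assignment that follows them on every variable where all five agree. Each violated clause contains a variable on which they disagree. There are thus at least $\eta N/5=\eta n_v/3$ such variables. At these variables, the entries of $\sum_c\mathbf u_c$ have modulus at most 3, while all entries have modulus at most 5. Hence
$$\sum_cf(c)\le\frac{\left\|\sum_c\mathbf u_c\right\|}{5\sqrt{n_v}}\le\sqrt{1-16\eta/75}\le1-\eta/10.$$

The vectors $\mathbf 1_{C_k}-\mathbf 1/q$ are orthogonal, with squared norms at most $N/q$. Bessel's inequality gives
$$\sum_k\left(\sum_{c\in C_k}f(c)-\frac1q\sum_cf(c)\right)^2\le\frac1q.$$
So at most $400q/\eta^2$ devices have an option with $\mathbf v^T\boldsymbol\psi>(1-\eta/20)/q$.

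For complex $\boldsymbol\psi$, fix an integer $Q$ with $\cos(\pi/Q)\ge1-\eta_1$. If $|\mathbf v^T\boldsymbol\psi|>(1-\eta_1)/q$, some $Q$-th root of unity $\omega$ satisfies $\mathbf v^T\mathrm{Re}(\omega\boldsymbol\psi)>(1-\eta/20)/q$. Apply the real case to these $Q$ vectors. ■

*Step 2: The channels.* Put $D=q^6$, $h=KD$ and $J=L=n_v^h$. Identify $\mathbb C^L$ with $(\mathbb C^{n_v})^{\otimes h}$, and give each device its own group of $D$ tensor factors. Let $\boldsymbol\Pi$ be the orthogonal projection onto the symmetric tensors.

For an option $\mathbf v$ of device $k$, put $\mathbf E_1=\mathbf v\mathbf v^T$ and $\mathbf E_0=\mathbf I-\mathbf E_1$. Let $\mathbf T_{\mathbf v}$ act on the group of device $k$ as
$$\sum_{\substack{e\in\{0,1\}^D\\ e_1+\dots+e_D\ge(1-\eta_1/2)D/q^2}}\mathbf E_{e_1}\otimes\cdots\otimes\mathbf E_{e_D},$$
and as the identity on the other groups. Then $\mathbf 0\preceq\mathbf T_{\mathbf v}\preceq\mathbf I$.

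For a unit vector $\boldsymbol\psi$, the quadratic form of $\mathbf T_{\mathbf v}$ at $\boldsymbol\psi^{\otimes h}$ is a binomial tail probability, with $D$ trials and success probability $|\mathbf v^T\boldsymbol\psi|^2$. Put $\gamma=e^{-\eta_1^2q^2/2}$. By Hoeffding's inequality, this form is
$$\ge1-\gamma\ \text{ if }|\mathbf v^T\boldsymbol\psi|=\frac1q,\qquad\le\gamma\ \text{ if }|\mathbf v^T\boldsymbol\psi|\le\frac{1-\eta_1}q.\tag{19}$$

For each device and each of its options, create a sub-band owned by that device, with $\mathbf G_m=\mathbf T_{\mathbf v}^{1/2}\boldsymbol\Pi/\sqrt L$. Then $M=K7^{N/q}=2^{o(s)}$ and $L=2^{\mathrm{polylog}(s)}$. The instance is built in time $2^{o(s)}$. Its entries can be rounded to rationals so that each gain changes by $o(1/K)$, which does not affect the estimates below.

*Step 3: Satisfiable formulas.* Take $\boldsymbol\phi=\mathbf w^{\otimes h}\in\{\pm1\}^L$, the options given by $\mathbf w$, and unit powers. By (19), all gains are $1-o(1)$. Since $\mathrm{erf}(1)^2>0.7$, we get $V^*\ge K/2$.

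*Step 4: Unsatisfiable formulas.* Fix any design. Let $\mathbf T_k$ be the operator of the sub-band assigned to device $k$ if the device owns it, and let $\mathbf T_k=\mathbf 0$ otherwise. These operators commute. For a set $\mathcal D$ of $r_0$ devices, put $\mathbf T_{\mathcal D}=\prod_{k\in\mathcal D}\mathbf T_k$. We claim that
$$\|\boldsymbol\Pi\mathbf T_{\mathcal D}\boldsymbol\Pi\|\le(h+1)^{r_0}\gamma.\tag{20}$$

We may assume that $\mathbf T_{\mathcal D}\ne\mathbf 0$. Let $U\subset\mathbb C^{n_v}$ be a subspace of dimension $r_0<n_v$ containing the $r_0$ option vectors. The symmetric tensors decompose as
$$\bigoplus_{j=0}^h\mathrm{Sym}^j(U)\otimes\mathrm{Sym}^{h-j}(U^\perp).$$
Here $\mathbf a\otimes\mathbf b$ is embedded isometrically as $\binom hj^{-1/2}\sum_{|I|=j}\mathbf a_I\otimes\mathbf b_{I^c}$, where the subscripts indicate the tensor positions occupied.

Every single-factor operator appearing in $\mathbf T_{\mathcal D}$ preserves $U$ and acts on $U^\perp$ as the scalar 0 or 1. Terms with different sets $I$ thus remain orthogonal, and the $U^\perp$ parts contribute only their inner product. Consequently,
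$$\boldsymbol\Pi\mathbf T_{\mathcal D}\boldsymbol\Pi=\bigoplus_j\mathbf B_j\otimes\mathbf I$$
on the symmetric tensors, where $\mathbf B_j$ acts on $\mathrm{Sym}^j(U)$. Its norm is therefore attained on $\mathrm{Sym}^h(U')$, where $U'$ is spanned by $U$ and one unit vector of $U^\perp$.

This space has dimension $d'=\binom{h+r_0}{r_0}\le(h+1)^{r_0}$. By Schur's lemma, its projection equals $d'\,\mathbb E(\boldsymbol\psi\boldsymbol\psi^H)^{\otimes h}$, with $\boldsymbol\psi$ uniform on the unit sphere of $U'$. Bounding the norm by the trace gives
$$\|\boldsymbol\Pi\mathbf T_{\mathcal D}\boldsymbol\Pi\|\le d'\,\mathbb E\left[(\boldsymbol\psi^{\otimes h})^H\mathbf T_{\mathcal D}\,\boldsymbol\psi^{\otimes h}\right].$$
The integrand is a product of $r_0$ probabilities. By Lemma 3 and (19), at least one of them is at most $\gamma$. This proves (20).

Numbers $y_k\in[0,1]$ satisfy
$$\sum_ky_k\le r_0-1+\sum_{|\mathcal D|=r_0}\ \prod_{k\in\mathcal D}y_k,$$
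because both sides are affine in each $y_k$ and the inequality holds on $\{0,1\}^K$. The same inequality holds for the commuting operators $\mathbf T_k$. The gains $g_k=\boldsymbol\phi^H\boldsymbol\Pi\mathbf T_k\boldsymbol\Pi\boldsymbol\phi/L$ therefore obey
$$\sum_kg_k\le r_0-1+K^{r_0}(h+1)^{r_0}\gamma=r_0-1+e^{O(q\log q)-\Omega(q^2)}\le r_0.$$
By (3) and Cauchy–Schwarz,
$$V\le\sum_k\Xi_k\le2\sum_k\sqrt{p_kg_k}\le2\sqrt{Kr_0}.$$

Since $r_0=O(K^{1/(t-1)})=O(K^\epsilon)$, Steps 3 and 4 are separated by a factor $\Omega(K^{1/2-\epsilon/2})$. An algorithm with ratio $O(K^{1/2-\epsilon})$ would decide satisfiability in time $2^{o(s)}$. ■

### B. Proof of Part 2

Feige's multi-prover system [25, Section 2.3] gives the following problem. The input is a $t$-uniform hypergraph, possibly with repeated edges, and a label set of constant size. For each edge and each of its vertices, there is a map from labels to colors. For every fixed $t\ge2$ and $\eta>0$, it is NP-hard to distinguish two cases:

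- Some labeling gives every edge $t$ equal colors.
- Under every labeling, at most a fraction $\eta$ of the edges have two equal colors.

Take $\eta=t^{-6}$. Identify the labels with distinct rows of a $D\times D$ Hadamard matrix, where $D$ is now a suitable constant. Give each vertex $w$ a block $\boldsymbol\phi_w$ of $D$ RIS elements.

Each edge $e$ is a device. It owns one sub-band for each tuple of labels $(\mathbf e_w)_{w\in e}$ with equal colors. The scalar channel of this sub-band is
$$\mathbf G_m\boldsymbol\phi=\frac1{tD}\sum_{w\in e}\mathbf e_w\boldsymbol\phi_w.$$
In the first case, setting each block to the label of its vertex gives all devices gain 1. Hence $V^*\ge K/2$.

In the second case, fix any design. For each vertex $w$, list the labels $\mathbf e$ with $|\mathbf e\boldsymbol\phi_w|\ge D/t$. By Bessel's inequality, each list has at most $t^2$ labels. A device whose amplitude exceeds $2/t$ uses listed labels at two or more vertices.

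Choose a label uniformly and independently from each nonempty list, and label the other vertices arbitrarily. The edge of such a device then has two equal colors with probability at least $t^{-4}$. There are therefore at most $\eta t^4K=K/t^2$ such devices. By (3),
$$V\le\frac K{t^2}+\frac4\pi\cdot\frac{4K}{t^2}\le\frac{7K}{t^2}.$$
The gap $t^2/14$ is an arbitrarily large constant. ■
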